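# Minibatch averaging makes discrete optimal transport nearly minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport between large samples is commonly replaced by an average of optimal assignments on small batches. The bias of this procedure has been quantified for finitely supported targets, while its statistical effect for continuous distributions has remained open. We determine this effect, up to logarithms, for transport maps of Hölder smoothness $\alpha\in(1,2]$ on the torus of dimension $d\ge3$. One batch of size $k$ has error of order $k^{-1/d}$, but its bias is only $k^{-\alpha/d}$. Splitting $n$ observations into batches and averaging therefore attains the minimax squared error $n^{-2\alpha/(2\alpha-2+d)}$, whereas the assignment on the full sample stays at $n^{-2/d}$. Lower bounds show that the exponents are sharp and that the gain saturates at $\alpha=2$.

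## 1 Introduction

Optimal transport maps are used in generative modelling and domain adaptation to move one distribution onto another. Since an exact assignment between two large samples is expensive, practitioners solve assignments on minibatches and average the results [9]. This is also the coupling behind optimal transport flow matching [20, 24]. It is usually regarded as a loss of accuracy accepted for the sake of speed.

The best possible accuracy is known. Hütter and Rigollet [14] showed that a map of smoothness $\alpha$ can be estimated from $n$ observations with squared error $n^{-2\alpha/(2\alpha-2+d)}$, up to logarithms, and no better. The estimators that reach this rate optimize over smooth potentials or transport smooth density estimates [14, 17]. For estimators built from the assignment between the raw samples, the known rate is $n^{-2/d}$, irrespective of smoothness [7, 15, 17]. The entropic estimator of [21] is practical, but its guarantee there is slower than the minimax rate.

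Much less is known about minibatches. Boïté, Delon and Nadjahi [4] study the *expected batch plan*, the law of a matched pair in a random batch of size $k$. They prove consistency, derive rates for a finitely supported target, and leave open a precise description of the regularization that minibatching induces. For continuous marginals, the best bound we know in the literature for the conditional mean of this plan comes from Jensen's inequality. It is the error $k^{-1/d}$ of a single batch, and so it shows no benefit from averaging.

We show that most of the error of a batch cancels in expectation, and that the cancellation is as strong as the minimax lower bound permits.

**Contributions.**

**1.** We bound the bias of the minibatch transport map by $k^{-\alpha/d}$, up to logarithms, for $1<\alpha\le2$. For smooth marginals this is the square of the error of one batch, and we prove a matching lower bound.

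**2.** With a suitable number of batches, the averaged map is minimax optimal up to a factor $\log^4n$. It uses only exact assignments between observed points. It is polynomially more accurate than the full assignment and also cheaper to compute.

**3.** The proof rests on the convexity of the expected assignment cost in the law of the rows of the cost matrix. This lets us show that the expected batch plan is almost invariant under small shifts, without any stability of the matching itself. We also prove a sup-norm stability bound for transport potentials.

**Organization.** Section 2 introduces the model and the estimator. Section 3 states the results and Section 4 quantifies the gain from splitting. Section 5 compares with earlier work and lists the limitations. The proofs are in the Appendix.

**Notation.** We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $\mathrm{dist}$ and uniform law $\mathrm{Leb}$, and we assume $d\ge3$. Functions on $\mathbb T^d$ are identified with periodic functions, and $\|\cdot\|_t$ is the norm of $L^t(\mathbb T^d)$. The Jacobian of a map $F$ is $F'$, and $\varphi^*$ is the convex conjugate of $\varphi$. The Wasserstein distances on $\mathbb T^d$ are $W_2$ and $W_\infty$. For a kernel $\eta$ we set $\eta_r=\rho_r\,\eta(\cdot/r)$ with $\rho_r=r^{-d}$. Unless stated otherwise, $c,C>0$ depend only on $d$ and on the parameters $\alpha,\lambda$ below.

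## 2 Setup

### 2.1 Optimal Transport Maps

A *potential* is a convex function $\varphi:\mathbb R^d\to\mathbb R$ such that $\varphi-|\cdot|^2/2$ is periodic. Its conjugate is again a potential. Comparing $\varphi(x\pm e_i)$ with $\varphi(x)$ shows that $|y-x|\le\sqrt d/2$ for all $y\in\partial\varphi(x)$.

Let $\mu,\nu$ be probability measures on $\mathbb T^d$ with densities. The optimal map from $\mu$ to $\nu$ for the cost $\frac12\mathrm{dist}^2$ is the unique gradient $T=\nabla\varphi$ of a potential with $T_\#\mu=\nu$ [6].

Fix $\alpha\in(1,2]$ and $\lambda>1$, and put $s=\alpha-1$.

**Definition 2.1 (Regular map).** A $C^1$ diffeomorphism $F$ of $\mathbb R^d$ is *regular* if $F-\mathrm{id}$ is periodic and, for all $x,\tilde x$,
$$\|F'(x)\|\le\lambda,\qquad\|F'(x)^{-1}\|\le\lambda,\qquad\|F'(x)-F'(\tilde x)\|\le\lambda|x-\tilde x|^s .$$

**Assumption 2.2.** The optimal map $T$ is regular, and $\mu=U_\#\mathrm{Leb}$ for some regular map $U$.

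We denote this class of pairs $(\mu,\nu)$ by $\mathcal P(\alpha,\lambda)$. Their densities $p,q$ are $s$-Hölder and bounded above and below. The map $U$ is used only in the analysis.

The class contains the usual Hölder models. Suppose two densities on $\mathbb T^d$ are bounded below and lie in $C^t$ for a non-integer $t>0$. Caffarelli's regularity theorem states that the optimal map between them is a $C^{1+t}$ diffeomorphism, with bounds depending only on $d$, $t$ and the bounds on the densities [6, 17]. Applied to $(\mu,\nu)$ and $(\mathrm{Leb},\mu)$, it gives Assumption 2.2 with $\alpha=\min\{1+t,2\}$.

### 2.2 Minibatch Optimal Transport

We observe two independent i.i.d. samples of size $n$, from $\mu$ and from $\nu$. We split them into $M$ disjoint batches of size $k=\lfloor n/M\rfloor\ge2$.

Consider one batch $x_1,\dots,x_k,y_1,\dots,y_k$. Let $w_j$ be the minimal total cost of assigning $x_1,\dots,x_{k-1}$ to the targets other than $y_j$. Define
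$$\hat\varphi(x)=\tfrac12|x|^2-\min_{j}\big\{\tfrac12\mathrm{dist}^2(x,y_j)+w_j\big\}=\max_{j,\;y\in y_j+\mathbb Z^d}\big\{\langle x,y\rangle-\tfrac12|y|^2-w_j\big\}.\tag{2.1}$$
This is a potential, and the *batch map* is $\hat T=\nabla\hat\varphi$. Thus $\hat T(x)$ is the target to which $x$ is matched when it takes the place of $x_k$, represented by its lift nearest to $x$. The subdifferential of $\hat\varphi$ interpolates the optimal assignment of the batch (Lemma A.3). All the $w_j$ can be found with one assignment and one shortest path computation.

With $\hat T_1,\dots,\hat T_M$ the maps of the $M$ batches, our estimator and its risk are
$$\bar T_M=\frac1M\sum_{m=1}^M\hat T_m,\qquad\mathcal E(\bar T_M)=\mathbb E\|\bar T_M-T\|^2_{L^2(\mu)} .$$
The estimator is itself the gradient of a potential.

Since $x_k$ is independent of $\hat\varphi$, the maximizer in (2.1) at $x=x_k$ is almost surely unique. By symmetry, the optimal assignment is almost surely unique and all matched pairs have the same law. This law is the expected batch plan of [4]. Its conditional mean is the *minibatch map*
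$$T_k(x)=\mathbb E\,\hat T(x)=\nabla\varphi_k(x),\qquad\varphi_k=\mathbb E\,\hat\varphi ,$$
defined for almost every $x$.

## 3 Main Results

We first bound bias and variance for any number of batches. We then derive rates on the torus and the cube, and show that they are sharp.

### 3.1 A General Error Bound

The batch maps are i.i.d. with mean $T_k$. Expanding the square gives the following identity.

**Lemma 3.1.** We have
$$\mathcal E(\bar T_M)=\Big(1-\frac1M\Big)\|T_k-T\|^2_{L^2(\mu)}+\frac1M\,\mathbb E\|\hat T-T\|^2_{L^2(\mu)} .$$

Both terms will be expressed through the resolution of a batch,
$$r_k=\Big(\frac{\log^{d+1}k}{k}\Big)^{1/d}.$$

**Proposition 3.2 (Error of one batch).** Under Assumption 2.2, $\|\hat T-T\|_\infty\le Cr_k$ with probability at least $1-k^{-2}$.

Our main result is that the bias is much smaller than this.

**Theorem 3.3.** Under Assumption 2.2, for all $k\ge2$,
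$$\|T_k-T\|_{L^2(\mu)}\le C\,r_k^{\alpha}.$$
Consequently,
$$\mathcal E(\bar T_M)\le C\Big(r_k^{2\alpha}+\frac{r_k^2}{M}\Big).\tag{3.1}$$

Up to logarithms, the two terms in (3.1) are $(M/n)^{2\alpha/d}$ and $n^{-2/d}M^{2/d-1}$. The first grows with $M$, and the second falls because $d>2$. The number of batches therefore plays the part of a bandwidth.

### 3.2 Rates on the Torus

**Corollary 3.4 (Optimal number of batches).** Suppose Assumption 2.2 holds and $n$ is sufficiently large. For
$$M_n=\Big\lceil\big(n/\log^{d+1}n\big)^{\frac{2\alpha-2}{2\alpha-2+d}}\Big\rceil$$
we have
$$\mathcal E(\bar T_{M_n})\le C\Big(\frac{\log^{d+1}n}{n}\Big)^{\frac{2\alpha}{2\alpha-2+d}}\le C\,(\log n)^4\;n^{-\frac{2\alpha}{2\alpha-2+d}} .$$

The same bound holds for $\mathbb E\,W_2^2\big((\bar T_{M_n})_\#\mu,\nu\big)$, since $(\bar T_{M_n},T)$ couples these two laws. Each batch map outputs only training points. Their average generates new points from a law that converges to $\nu$ with the optimal exponent for Wasserstein density estimation [18].

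### 3.3 Rates on the Cube

For data on $[0,1]^d$, multiply every coordinate of every observation by an independent random sign. Compute $\bar T_M$ on the torus $\mathbb R^d/(2\mathbb Z)^d$ and restrict it to the cube.

**Corollary 3.5 (Euclidean cost).** Let $1<\alpha<2$. Suppose $\mu,\nu$ have $(\alpha-1)$-Hölder densities on $[0,1]^d$ that are bounded below, and let $T$ be their Euclidean Brenier map. Then the estimator just described satisfies the bound of Corollary 3.4. The constant depends on $d$, $\alpha$ and the bounds on the densities.

### 3.4 Lower Bound

**Theorem 3.6.**

1. Every estimator $\tilde T$ based on the two samples satisfies $\sup_{\mathcal P(\alpha,\lambda)}\mathcal E(\tilde T)\ge c\,n^{-2\alpha/(2\alpha-2+d)}$.
2. For every pair in $\mathcal P(\alpha,\lambda)$ and every $M$, we have $\mathcal E(\bar T_M)\ge c\,k^{-2/d}/M$.
3. There is a positive $C^\infty$ density $p$ with the following property. For every sufficiently large $k$ there is $t\in[0,1]$ such that, when $\mu=\nu$ has density $1-t+tp$,
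$$\|T_k-T\|_{L^2(\mu)}\ge c\,k^{-2/d}\qquad\text{and}\qquad\mathcal E(\bar T_M)\ge c\,(kM)^{-4/(d+2)}\ \text{ for all }M .$$

Part 1 is the bound of [14], adapted to our class. It shows that the exponent in Corollary 3.4 is optimal. It also shows that the bias exponent in Theorem 3.3 cannot be raised, since a larger one in (3.1) would contradict it. Part 2 matches the variance term. Part 3 shows that smoothness beyond $\alpha=2$ does not improve the worst case.

## 4 Remarks about efficiency

We compare the split estimator with the one that solves a single assignment between all $n$ points.

**Definition 4.1.** The *relative efficiency* of $M$ batches is $\mathrm{Eff}(M)=\mathcal E(\bar T_1)/\mathcal E(\bar T_M)$, where both estimators use $n$ observations.

For $M=1$ and $M=M_n$, the first term of (3.1) is at most a constant times the second. Together with part 2 of Theorem 3.6, this places both risks between $ck^{-2/d}/M$ and $Cr_k^2/M$. Taking the ratio gives the next result.

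**Corollary 4.2.** For every pair in $\mathcal P(\alpha,\lambda)$ and all sufficiently large $n$,
$$c\,(\log n)^{-3}M_n^{1-2/d}\le\mathrm{Eff}(M_n)\le C\,(\log n)^3M_n^{1-2/d}.$$

The gain is thus polynomial in $n$ for every pair in the class. With a cubic-time assignment solver, the total work also falls from $O(n^3)$ to $O(n^3/M_n^2)$, and the batches can be solved in parallel.

## 5 Discussion

**Comparison to smoothed estimators.** The minimax rate itself is not new, and the plug-in estimators of [17] attain it without logarithms. They require transport between continuous density estimates. To our knowledge, Corollary 3.4 is the first result showing that unregularized assignments between observed points attain the minimax exponent for some $\alpha>1$ and $d\ge3$.

**Comparison to bagged nearest neighbours.** Averaging the nearest neighbour rule over subsamples is known to give optimal regression rates [3]. That rule is local and its mean is explicit. In an assignment, the partner of a point depends on the entire batch, and moving one point can change a long alternating path. We therefore compare expected optimal costs and never track the matching.

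**Comparison to the analysis of random matching.** Linearizing the matching problem around an elliptic equation is the approach of [1]. Goldman, Huesmann and Otto [12] control the displacement locally when one marginal is Lebesgue measure. Proposition A.5 is an estimate of this kind for two perturbed marginals, proved by a blow-up argument in the style of [23]. Such estimates bound the displacement at the scale $k^{-1/d}$, whereas Theorem 3.3 concerns its mean below that scale.

Several tools in the proof are classical. The link between exchange inequalities and tree metrics is from discrete convex analysis [13]. Concavity of matroid rank functions under Poisson rounding [8] is a close relative of Lemma A.2. That marginal values of an assignment are dual prices goes back to [16]. The resolvent step in Lemma A.7 is the argument behind Carlier's strengthened Fenchel–Young inequality [5].

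**Limitations.** The upper and lower bounds differ by logarithms, the constants depend on $d$, and the choice of $M_n$ uses $\alpha$. We do not treat unbounded supports or general domains with boundary.

## A Proofs of Section 3

### A.1 Proofs of Section 3.1

Since $\|\hat T-T\|_\infty\le\sqrt d$, we may assume that $k$ is larger than any given constant.

We begin with the assignment problem. For rows $b_1,\dots,b_k\in(\mathbb R\cup\{\infty\})^k$, let
$$\mathrm{val}(b_1,\dots,b_k)=\min_\sigma\sum_ib_i(\sigma(i)),$$
where $\sigma$ ranges over permutations. Given $k-2$ fixed finite rows, write $G(b,b')$ for the value after the rows $b,b'$ are added.

**Lemma A.1 (Exchange).** For any four rows,
$$G(b_1,b_2)+G(b_3,b_4)\ge\min\big\{G(b_1,b_3)+G(b_2,b_4),\;G(b_1,b_4)+G(b_2,b_3)\big\}.$$

*Proof.* Assume the left side is finite, and treat the four rows as distinct vertices. Colour an optimal matching for $G(b_1,b_2)$ red and one for $G(b_3,b_4)$ blue. Every column and every fixed row has one edge of each colour. The alternating path from $b_1$ enters rows along blue edges, so it ends at $b_3$ or $b_4$. Swapping the colours along this path gives two matchings for one of the pairings on the right, with the same total cost. ∎

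**Lemma A.2 (Convexity in the row law).** Let $b_1,\dots,b_k\sim\mathsf P$ and $b'_1,\dots,b'_k\sim\mathsf P'$ be independent, where $\mathsf P,\mathsf P'$ have compact support in $\mathbb R^k$. Then
$$\tfrac1k\,\mathbb E\big[\mathrm{val}(b'_1,\dots,b'_k)-\mathrm{val}(b_1,\dots,b_k)\big]\ge\mathbb E\big[\mathrm{val}(b_1,\dots,b_{k-1},b'_k)-\mathrm{val}(b_1,\dots,b_k)\big].$$

*Proof.* Fix $k-2$ rows and set
$$K(b,b')=G(b,b')-G(b,0)-G(b',0)+G(0,0).$$
Lemma A.1 for the rows $b,b',b'',0$ gives $K(b,b')\ge\min\{K(b,b''),K(b',b'')\}$. Taking $b''=0$ shows that $K\ge0$.

For each $\tau>0$, the relation $K(b,b')>\tau$ is therefore symmetric and transitive. On any finite set its indicator matrix consists of disjoint all-ones blocks, so it is positive semidefinite. Hence the continuous kernel $K=\int_0^\infty\mathbf 1\{K>\tau\}\,d\tau$ is positive semidefinite.

Let $F(t)$ be the expected value for i.i.d. rows with law $\mathsf P+t(\mathsf P'-\mathsf P)$. This is a polynomial in $t\in[0,1]$. Since $\mathsf P'-\mathsf P$ has total mass zero,
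$$F''(t)=k(k-1)\,\mathbb E\iint K\,d(\mathsf P'-\mathsf P)\,d(\mathsf P'-\mathsf P)\ge0,$$
where the expectation is over the other $k-2$ rows. The claim is the inequality $F(1)-F(0)\ge F'(0)$. ∎

**Lemma A.3 (Interpolation).** Let $\sigma$ be an optimal assignment of the batch. For every $i$, a lift of $y_{\sigma(i)}$ nearest to $x_i$ belongs to $\partial\hat\varphi(x_i)$.

*Proof.* We must show that $\sigma(i)$ attains the minimum in (2.1) at $x_i$. For $i=k$ this holds by definition.

Let $i<k$, $l=\sigma(i)$ and $j=\sigma(k)$. Let $b$ be the cost row of $x_i$, and fix the rows other than $i$ and $k$. Let $\iota_j$ be the row that is $0$ at $j$ and $\infty$ elsewhere. Then $G(b,\iota_l)=w_l$, and optimality of $\sigma$ gives $G(b,\iota_j)=b(l)+G(\iota_l,\iota_j)$. By Lemma A.1,
$$G(b,b)+G(\iota_l,\iota_j)\ge G(b,\iota_l)+G(b,\iota_j).$$
Thus $b(l)+w_l\le G(b,b)=\min_{l'}\{b(l')+w_{l'}\}$. ∎

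The next two results concern an arbitrary potential $\hat\varphi$. Put
$$\psi=\hat\varphi-\varphi,\qquad D=\|\nabla\psi\|_\infty\le\sqrt d .$$
Every $y\in\partial\hat\varphi(x)$ satisfies $|y-T(x)|\le D$. Define the Fenchel gaps
$$B(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle,\qquad\hat B(x,y)=\hat\varphi(x)+\hat\varphi^*(y)-\langle x,y\rangle .$$
Both are nonnegative, and $B(x,y)$ lies between $\frac1{2\lambda}|y-T(x)|^2$ and $\frac\lambda2|y-T(x)|^2$. At points where $\hat\varphi$ is differentiable, let
$$\Gamma(x,v)=\hat\varphi(x+v)-\hat\varphi(x)-\langle\nabla\hat\varphi(x),v\rangle,\qquad N_L(x)=\sup_{|v|\le L}\Gamma(x,v).$$
Since $\hat\varphi^{**}=\hat\varphi$,
$$\Gamma(x,v)=\sup_y\big\{\langle v,y-\nabla\hat\varphi(x)\rangle-\hat B(x,y)\big\},\qquad N_L(x)=\sup_y\big\{L|y-\nabla\hat\varphi(x)|-\hat B(x,y)\big\}.\tag{A.1}$$
Moreover $\Gamma(x,v)\le\frac\lambda2|v|^2+2D|v|$, and so
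$$\hat B(x,y)\ge\tfrac1{2\lambda}\big(|y-\nabla\hat\varphi(x)|-2D\big)_+^2 .\tag{A.2}$$

**Lemma A.4.** For every $L\ge0$ and every axis-parallel cube $Q$ of side $h$,
$$\int_QN_L\le CL^2\,(1+D/h)\,|Q| .$$

*Proof.* Let $t=\sqrt d\,L$. The ball of radius $L$ lies in the convex hull of the points $\pm te_i$. As $\Gamma(x,\cdot)$ is convex and nonnegative,
$$N_L(x)\le\sum_i\big[\hat\varphi(x+te_i)+\hat\varphi(x-te_i)-2\hat\varphi(x)\big].$$
Let $f$ be the restriction of $\hat\varphi$ to a line in direction $e_i$. Then
$$\int_0^h\big[f(\tau+t)+f(\tau-t)-2f(\tau)\big]d\tau=\int_{-t}^t(t-|\tau|)\big[f'(\tau+h)-f'(\tau)\big]d\tau\le t^2(\lambda h+2D).$$
Integrating over the other coordinates gives the claim. ∎

**Proposition A.5 (Sup-norm stability).** Suppose Assumption 2.2 holds and $0<\varepsilon\le1/e$. Let $\hat X,\hat Y$ be random vectors with $\hat Y\in\partial\hat\varphi(\hat X)$ almost surely. If their laws modulo $\mathbb Z^d$ are within $W_\infty$-distance $\varepsilon$ of $\mu$ and $\nu$, then
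$$D\le C\varepsilon\log(1/\varepsilon).$$

We use the Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions [10, Chapter 4]: if $\Phi:\mathbb R^d\to\mathbb R$ is convex and $|\partial\Phi(E)|=\kappa|E|$ for a constant $\kappa>0$ and all compact sets $E$, then $\Phi$ is a quadratic polynomial.

*Proof.* We may assume $D\ge\varepsilon$. By gluing couplings, choose $X,Y$ with laws $\mu,\nu$ modulo $\mathbb Z^d$ such that $|X-\hat X|\le\varepsilon$ and $|Y-\hat Y|\le\varepsilon$. Then $|Y-T(X)|\le CD$.

**Step 1: an integrated bound.** The vector $\hat Y-\nabla\hat\varphi(X)$ is a subgradient of the nonnegative function $\Gamma(X,\cdot)$ at $\hat X-X$. Moving a distance $\varepsilon$ in its direction gives $\varepsilon|\hat Y-\nabla\hat\varphi(X)|\le N_{2\varepsilon}(X)$. With $\vartheta=\varepsilon+N_{2\varepsilon}/\varepsilon$, Lemma A.4 yields
$$|Y-T(X)-\nabla\psi(X)|\le\vartheta(X),\qquad\int_Q\vartheta\le C\varepsilon|Q|\tag{A.3}$$
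for all cubes $Q$ of side at least $\min\{D,1\}$.

Choose $\hat Y'$ with the law of $\hat Y$ modulo $\mathbb Z^d$ and with $|\hat Y'-T(X)|\le\varepsilon$. The function $B-\hat B$ is a periodic function of $x$ plus a periodic function of $y$. Since $\hat B(\hat X,\hat Y)=0$,
$$\mathbb EB(\hat X,\hat Y)=\mathbb E(B-\hat B)(\hat X,\hat Y')\le\mathbb EB(\hat X,\hat Y')\le C\varepsilon^2 .$$
Hence $\mathbb E|Y-T(X)|\le C\varepsilon$, and (A.3) gives
$$\|\nabla\psi\|_1\le C\varepsilon.\tag{A.4}$$

**Step 2: local averages of $\nabla\psi$.** Let $Z=T^{-1}(Y)$, which has law $\mu$ modulo $\mathbb Z^d$. We have $|Z-X|\le CD$ and
$$Z-X=T'(X)^{-1}\nabla\psi(X)+O\big(\vartheta(X)+D^\alpha\big).$$
For a Schwartz function $f$, the periodization of $f$ has the same expectation at $Z$ and at $X$. Put $A=p\,(T')^{-1}$, which is symmetric, uniformly elliptic and $s$-Hölder. Taylor's formula gives
$$\Big|\int_{\mathbb R^d}\langle\nabla f,A\nabla\psi\rangle\Big|\le C\int_{\mathbb R^d}|\nabla f|(\vartheta+D^\alpha)+CD^2\int_{\mathbb R^d}\sup_{|v|\le CD}|\nabla^2f(x+v)|\,dx.\tag{A.5}$$

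Fix an even Schwartz function $\chi$ whose Fourier transform has compact support and equals one near the origin. Let $\zeta=\chi-\chi_2$. Its Fourier transform is supported in an annulus. For a point $x_0$ and a unit vector $e$, the equation $\mathrm{div}(A(x_0)\nabla F)=\partial_e\zeta$ therefore has a Schwartz solution, with seminorms bounded uniformly in $x_0$ and $e$.

For $\rho\ge D$ take $f(x)=\rho^{1-d}F((x-x_0)/\rho)$. Integration by parts gives
$$\int\langle\nabla f,A(x_0)\nabla\psi\rangle=(\zeta_\rho*\partial_e\psi)(x_0).$$
Replacing $A(x_0)$ by $A$ changes the left side by at most $CD\rho^s$. In (A.5) we apply (A.3) on cubes of side $\rho$ and use $D^\alpha\le D\rho^s$. We obtain
$$\|\zeta_\rho*\nabla\psi\|_\infty\le C\big(\varepsilon+D\rho^s+D^2/\rho\big).$$

Let $K\ge1$ and $\theta\in(0,1)$ satisfy $KD\le\theta$. Choose the integer $J\le C\log(1/\varepsilon)$ with $\theta\le2^JKD<2\theta$. Then
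$$\chi_{KD}=\sum_{0\le j<J}\zeta_{2^jKD}+\chi_{2^JKD}.$$
We sum the previous bound over $j$ and use (A.4) for the last term:
$$\|\chi_{KD}*\nabla\psi\|_\infty\le C_0D\big(\theta^s+K^{-1}\big)+C_0\,\varepsilon\big(\log(1/\varepsilon)+\theta^{-d}\big).\tag{A.6}$$
Fix $\theta$ and $K$ such that $C_0(\theta^s+K^{-1})\le1/4$.

**Step 3: blow-up.** Suppose the proposition fails. Then there is a sequence of instances along which $D/(\varepsilon\log(1/\varepsilon))\to\infty$. We suppress its index.

Since $D\le\sqrt d$, we have $\varepsilon\to0$. The functions $\psi$ are uniformly Lipschitz, so (A.4) implies $\mathrm{osc}\,\psi\to0$. The inequality $\psi(x+v)\ge\psi(x)+\langle\nabla\psi(x),v\rangle-\frac\lambda2|v|^2$ gives $D^2\le2\lambda\,\mathrm{osc}\,\psi$. Thus $D\to0$, and (A.6) eventually applies.

Choose $x_0$ with $|\nabla\psi(x_0)|\ge D/2$ and set
$$\Psi(x)=\frac{\psi(x_0+Dx)-\psi(x_0)}{D^2},\qquad\Phi(x)=\frac{\hat\varphi(x_0+Dx)-\hat\varphi(x_0)-D\langle T(x_0),x\rangle}{D^2}.$$
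The functions $\Psi$ are 1-Lipschitz. Along a subsequence, $T'(x_0)\to H$, $p(x_0)\to p_\infty>0$, and $\Psi\to\Psi_\infty$ locally uniformly. The convex functions $\Phi$ then converge locally uniformly to $\Phi_\infty(x)=\Psi_\infty(x)+\frac12\langle x,Hx\rangle$.

Let $\gamma$ be $D^{-d}$ times the sum over $z\in\mathbb Z^d$ of the laws of
$$\Big(\frac{X+z-x_0}{D},\;\frac{Y+z-T(x_0)}{D}\Big).$$
Its marginal densities $p(x_0+Dx)$ and $q(T(x_0)+Dy)$ converge locally uniformly to $p_\infty$ and $p_\infty/\det H$. On its support, $|y|\le C(1+|x|)$ and $|x|\le C(1+|y|)$. A subsequence therefore converges vaguely to a measure with these two constant marginal densities. The support of $\gamma$ lies within $2\varepsilon/D\to0$ of the graph of $\partial\Phi$, so the limit is supported on the graph of $\partial\Phi_\infty$.

Almost every $y$ lies in $\partial\Phi_\infty(x)$ for at most one $x$. Comparing the marginals gives $|\partial\Phi_\infty(E)|=\det H\cdot|E|$ for all compact $E$. Hence $\Phi_\infty$ is a quadratic polynomial, and the Lipschitz function $\Psi_\infty$ is linear, say $\Psi_\infty=\langle v,\cdot\rangle$.

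Subgradients of convex functions converge when the limit is differentiable. So $\nabla\psi(x_0)/D=\nabla\Phi(0)\to v$, and $|v|\ge1/2$. On the other hand,
$$D^{-1}(\chi_{KD}*\nabla\psi)(x_0)=(\nabla\chi_K*\Psi)(0)\to v,$$
and (A.6) gives $|v|\le1/4$. This is a contradiction. ∎

**Proof of Proposition 3.2.** For $d\ge3$, the empirical measure of $k$ uniform points in the unit cube is within $W_\infty$-distance $C(\log k/k)^{1/d}$ of the uniform law, except with probability $O(k^{-3})$; see [22] and [11, Theorem 1.1]. Applying the Lipschitz maps $U$ and $T\circ U$ gives the same bound for both samples of a batch. By Lemma A.3, a uniformly chosen matched pair satisfies the hypothesis of Proposition A.5 with $\varepsilon=C(\log k/k)^{1/d}$. ∎

We now turn to the bias. From here on $\hat\varphi$ is the random potential (2.1), and $D=\|\hat T-T\|_\infty$. Fix $r=C_1r_k$, with $C_1\ge1$ so large that $\mathbb P(D>r)\le k^{-2}$. For large $k$ we have $k^{-1/d}\le r<1/4$, and hence
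$$\mathbb P(D>r)\le r^{2+d/2},\qquad\mathbb ED^2\le Cr^2.\tag{A.7}$$

We pass to coordinates in which both samples are uniform. Let $V=T\circ U$, and write $x_i=U(a_i)$ and $y_j=V(a'_j)$ with independent uniform $a_i,a'_j\in\mathbb T^d$. A point $(a,\xi)\in\mathbb T^d\times\mathbb R^d$ represents the pair $(x,y)=(U(a),V(a+\xi))$, up to a common integer shift. Define the cost
$$\ell(a,\xi)=B\big(U(a),V(a+\xi)\big).$$
It differs from $\frac12|x-y|^2$ by a periodic function of $x$ and a periodic function of $y$. It therefore has the same optimal assignments and lifts.

Let $a=a_k$, which is independent of $\hat\varphi$, and define $\hat\xi$ by $V(a+\hat\xi)=\hat T(U(a))$. Then $(a,\hat\xi)$ is a matched pair. Both $a$ and $a+\hat\xi$ are uniform on $\mathbb T^d$, and $|\hat\xi|\le\lambda^2D$.

For a measurable function $g(a,\xi)$ that is continuous in $\xi$, set
$$R(g)=\mathbb E\sup_{\xi\in\mathbb R^d}\Big\{g(a,\hat\xi)-g(a,\xi)-\hat B\big(U(a),V(a+\xi)\big)\Big\}.$$
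The functional $R$ is convex. The next result is the central step.

**Proposition A.6 (Near invariance under shifts).** Let $g$ be as above, with $g(a,\xi)/(1+|\xi|)$ bounded. For all $|\delta|\le r$,
$$\mathbb Eg(a,\hat\xi)-\mathbb Eg(a-\delta,\hat\xi)\le R(g)+Cr^{2\alpha}.$$

*Proof.* For a cost $\tilde\ell$ that is locally bounded and bounded below, let $\mathcal F(\tilde\ell)$ be $1/k$ times the expected value of the assignment problem with entries
$$\inf\{\tilde\ell(a_i,\xi):\ a_i+\xi=a'_j\text{ in }\mathbb T^d\}.$$
Put $\ell_\delta(a,\xi)=\ell(a+\delta,\xi)$ and $g_\delta=\ell_\delta-\ell$. We bound $\mathcal F(\ell_\delta+g/2)$ from both sides.

**Upper bound.** Shifting all $a_i$ and $a'_j$ by $\delta$ preserves their law. A matched pair for $\ell_\delta$ therefore has the law of $(a-\delta,\hat\xi)$. We use as competitors first the assignment optimal for $\ell_\delta$, and then the one optimal for $\ell$:
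$$\mathcal F(\ell_\delta+\tfrac12g)\le\mathcal F(\ell_\delta)+\tfrac12\mathbb Eg(a-\delta,\hat\xi)\le\mathcal F(\ell)+\mathbb Eg_\delta(a,\hat\xi)+\tfrac12\mathbb Eg(a-\delta,\hat\xi).$$

**Lower bound.** Let $\tilde g=g_\delta+g/2$. Given the targets, the rows are bounded and i.i.d. under either of the costs $\ell$ and $\ell+\tilde g$. By Lemma A.2, $\mathcal F(\ell+\tilde g)-\mathcal F(\ell)$ is at least the expected change in the total optimal cost when only row $k$ is perturbed.

In the unperturbed problem, forcing $x=x_k$ to take a lift $y$ of $y_j$ raises the optimal cost by
$$\hat\varphi(x)-\langle x,y\rangle+\tfrac12|y|^2+w_j .$$
This is at least $\hat B(x,y)$, because (2.1) gives $\hat\varphi^*(y)\le\frac12|y|^2+w_j$. Hence
$$\mathcal F(\ell+\tilde g)-\mathcal F(\ell)\ge\mathbb E\inf_\xi\big\{\hat B(U(a),V(a+\xi))+\tilde g(a,\xi)\big\}=\mathbb E\tilde g(a,\hat\xi)-R(\tilde g).$$
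Combining the two bounds and using the convexity of $R$, we get
$$\mathbb Eg(a,\hat\xi)-\mathbb Eg(a-\delta,\hat\xi)\le2R(\tilde g)\le R(g)+R(2g_\delta).$$

**Bounding $R(2g_\delta)$.** We have
$$\nabla_\xi\ell(a,\xi)=V'(a+\xi)^\top\big(U(a+\xi)-U(a)\big).$$
Since $U'$ and $V'$ are bounded and $s$-Hölder, $|\nabla_\xi g_\delta|\le Cr^s|\xi|$. Write $x=U(a)$, $y=V(a+\xi)$ and $t=|y-\hat T(x)|$. Then $|\xi-\hat\xi|\le\lambda^2t$, and so
$$2|g_\delta(a,\hat\xi)-g_\delta(a,\xi)|\le C_2r^s(D+t)\,t .$$
If $t\ge4D$, then (A.2) gives $\hat B(x,y)\ge t^2/(8\lambda)$, which dominates this bound for large $k$. If $t<4D$, the bound is at most $Lt$ with $L=5C_2r^sD$.

By (A.1), the supremum in $R(2g_\delta)$ is thus at most $N_L(x)$. Conditionally on $\hat\varphi$, the point $x$ has a bounded density. Lemma A.4 on the unit cube and (A.7) give
$$R(2g_\delta)\le Cr^{2s}\,\mathbb ED^2\le Cr^{2\alpha}.\qquad∎$$

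We apply Proposition A.6 to two kinds of test functions. Let $\eta$ be a smooth even probability density supported in the unit ball. In the new coordinates the bias is
$$\beta(a)=(T_k-T)(U(a))=\mathbb E\big[V(a+\hat\xi)-V(a)\mid a\big].$$
By (A.7), $\|\beta\|_\infty\le Cr$.

**Lemma A.7 (Small scales).** $\|\beta-\beta*\eta_r\|_2\le Cr^\alpha$.

*Proof.* For a bounded periodic vector field $v$, take
$$g(a,\xi)=-\langle v(U(a)),V(a+\xi)-V(a)\rangle .$$
Then $\mathbb Eg(a,\hat\xi)=-\int\langle v,T_k-T\rangle\,d\mu$. By (A.1),
$$R(g)=\int\big[\varphi_k(x+v(x))-\varphi_k(x)-\langle T_k(x),v(x)\rangle\big]d\mu(x).$$
Shifting $a$ by $\delta$ changes $V(a+\xi)-V(a)$ by at most $Cr^s|\xi|$, and $\mathbb E[|\hat\xi|\mid a]\le Cr$. Hence
$$-\mathbb Eg(a-\delta,\hat\xi)=\int\langle v(U(a)),\beta(a+\delta)\rangle\,da+O\big(r^\alpha\|v\|_{L^2(\mu)}\big).$$
Set $S=T+(\beta*\eta_r)\circ U^{-1}$. Averaging Proposition A.6 over $\delta$ with density $\eta_r$ gives
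$$\int\big[\langle v,S\rangle+\varphi_k(x)-\varphi_k(x+v)\big]d\mu\le Cr^{2\alpha}+Cr^\alpha\|v\|_{L^2(\mu)}.\tag{A.8}$$

The map $S$ is $C$-Lipschitz, because $\|\beta\|_\infty\le Cr$. The resolvent $(\mathrm{id}+\partial\varphi_k)^{-1}$ is 1-Lipschitz. Therefore
$$\Theta=(\mathrm{id}+\partial\varphi_k)^{-1}\circ(\mathrm{id}+S)$$
is $C$-Lipschitz. Choose $v=\Theta-\mathrm{id}$, which is periodic. Then $S(x)-v(x)\in\partial\varphi_k(\Theta(x))$, so the integrand in (A.8) is at least $|v|^2$. It follows that $\|v\|_2\le Cr^\alpha$.

Let $Q=|\nabla\varphi_k-S|^2$ where $\varphi_k$ is differentiable, and $Q=0$ elsewhere. The inclusion above and the Lipschitz bound on $S$ give $Q(\Theta(x))\le C|v(x)|^2$. As a bounded continuous perturbation of the identity, $\Theta$ is onto. The area formula on $\mathbb T^d$ yields
$$\int Q\le\int(Q\circ\Theta)\,|\det\Theta'|\le Cr^{2\alpha}.$$
Finally, $\|\beta-\beta*\eta_r\|_2^2=\int Q\,d\mu$. ∎

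Let $\omega(\xi)$ be the projection of $\xi$ onto the ball of radius $\lambda^2r$ around the origin. For smooth periodic $f$ define
$$g_f(a,\xi)=f(a+\omega(\xi))-f(a)-\langle\nabla f(a),\omega(\xi)\rangle,\qquad\Lambda(f)=\mathbb Eg_f(a,\hat\xi).$$

**Lemma A.8 (Second-order terms).** Every periodic Lipschitz function $u$ satisfies
$$|\Lambda(u*\eta_r*\eta_r)|\le Cr^\alpha\|\nabla u\|_2 .$$

*Proof.* First let $f=f_0*\eta_r$ with $f_0\in H^2(\mathbb T^d)$. As a function of $y=V(a+\xi)$, the function $g_f(a,\xi)$ has Lipschitz constant at most
$$L(a)=Cr\sup_{|v|\le\lambda^2r}|\nabla^2f(a+v)|,\qquad\text{where}\qquad L(a)^2\le Cr^{2-d}\int_{|v|\le Cr}|\nabla^2f_0(a+v)|^2\,dv .$$
Partition the unit cube into equal cubes $Q$ of side between $r$ and $2r$, and let $L_Q$ be the supremum of $L$ on $U^{-1}(Q)$. Since $U$ is bi-Lipschitz, the regions of integration have bounded overlap. Hence $\sum_QL_Q^2|Q|\le Cr^2\|\nabla^2f_0\|_2^2$.

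For every real $t$, (A.1), Lemma A.4 and (A.7) give
$$R(tg_f)\le C\,\mathbb E\sum_Q\int_QN_{|t|L_Q}\le Ct^2r^2\|\nabla^2f_0\|_2^2 .$$
We apply Proposition A.6 to $tg_f$ and optimize over $t$. For $|\delta|\le r$ this gives
$$|\Lambda(f)-\Lambda(f(\cdot-\delta))|\le Cr^{1+\alpha}\|\nabla^2f_0\|_2.\tag{A.9}$$

Now let $u$ be given. Since $\Lambda$ vanishes on constants, we may assume $u$ has mean zero. Put $u_i=\partial_i\Delta^{-1}u$ and $f_i=u_i*\eta_r$. Then $u=\sum_i\partial_iu_i$, and $\|\nabla^2u_i\|_2\le\|\nabla u\|_2$ by Parseval's identity. Because $\int\partial_i\eta_r=0$,
$$\Lambda(u*\eta_r*\eta_r)=\sum_i\int\partial_i\eta_r(\delta)\,\big[\Lambda(f_i(\cdot-\delta))-\Lambda(f_i)\big]\,d\delta .$$
The claim follows from (A.9) and $\int|\partial_i\eta_r|\le C/r$. ∎

It remains to use that the bias is a gradient and that a matched pair has the exact marginals.

**Proof of Theorem 3.3.**

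**Bounding the bias.** Let $u=(\varphi_k-\varphi)\circ U$, so that $\nabla u=(U')^\top\beta$. Let $f=u*\eta_r*\eta_r$. By Lemma A.7 and the Hölder continuity of $U'$,
$$\|\nabla u-\nabla f\|_2\le2\|\nabla u-\nabla u*\eta_r\|_2\le C\|\beta-\beta*\eta_r\|_2+Cr^s\|\beta\|_\infty\le Cr^\alpha.\tag{A.10}$$

Put $m(a)=\mathbb E[\omega(\hat\xi)\mid a]$. We have $\omega(\hat\xi)=\hat\xi$ unless $D>r$. By (A.7),
$$\mathbb E\big[|\hat\xi-\omega(\hat\xi)|\,\big|\,a\big]\le Cr^{2+d/2},\qquad\mathbb E\big[|\hat\xi|^\alpha\,\big|\,a\big]\le Cr^\alpha .$$
Taylor's formula for $V$ gives $\|\beta-V'm\|_\infty\le Cr^\alpha$. Therefore
$$\|m-\tilde A\nabla u\|_\infty\le Cr^\alpha,\qquad\tilde A=\big((U')^\top(T'\circ U)\,U'\big)^{-1}.\tag{A.11}$$
The matrix $\tilde A$ is symmetric, with eigenvalues in $[\lambda^{-3},\lambda^3]$.

Since $a$ and $a+\hat\xi$ are both uniform, $\mathbb E[f(a+\hat\xi)-f(a)]=0$. Also $\|\nabla f\|_\infty\le Cr^{-d/2}\|\nabla u\|_2$. Replacing $\hat\xi$ by $\omega(\hat\xi)$ thus gives
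$$\Big|\int\langle\nabla f,m\rangle+\Lambda(f)\Big|\le Cr^2\|\nabla u\|_2 .$$
By Lemma A.8, $|\int\langle\nabla f,m\rangle|\le Cr^\alpha\|\nabla u\|_2$. Combining this with (A.10), (A.11) and $\|\nabla f\|_2\le\|\nabla u\|_2$, we find
$$\lambda^{-3}\|\nabla u\|_2^2\le\int\langle\nabla u-\nabla f,\tilde A\nabla u\rangle+\int\langle\nabla f,\tilde A\nabla u-m\rangle+\int\langle\nabla f,m\rangle\le Cr^\alpha\|\nabla u\|_2 .$$
Hence $\|T_k-T\|_{L^2(\mu)}=\|\beta\|_2\le\lambda\|\nabla u\|_2\le Cr^\alpha$.

**Bounding the variance.** By (A.7), $\mathbb E\|\hat T-T\|^2_{L^2(\mu)}\le\mathbb ED^2\le Cr^2$. Lemma 3.1 now gives (3.1). ∎

### A.2 Proofs of Sections 3.2 and 3.3

**Proof of Corollary 3.4.** Let $\varepsilon_n=(\log^{d+1}n/n)^{1/(2s+d)}$, so that $M_n=\lceil\varepsilon_n^{-2s}\rceil$. For large $n$,
$$r_k^d\le\frac{CM_n\log^{d+1}n}{n}\le C\varepsilon_n^d .$$
Both terms of (3.1) are then at most $C\varepsilon_n^{2\alpha}$. The exponent $2\alpha(d+1)/(2s+d)$ of the logarithm is at most $4$. ∎

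**Proof of Corollary 3.5.** The signed observations are i.i.d. from the evenly reflected densities on $\mathbb R^d/(2\mathbb Z)^d$. These densities are $s$-Hölder and bounded below. After rescaling, Assumption 2.2 holds by the regularity theorem quoted in Section 2.1.

By uniqueness, the optimal map $T$ on this torus commutes with the reflections $x_i\mapsto-x_i$ and $x_i\mapsto2-x_i$. Monotonicity of $T$, applied to a point and its reflection, gives $x_iT_i(x)\ge0$ and $(x_i-1)(T_i(x)-1)\ge0$. So $T$ maps the cube and each of its reflected copies into itself.

The restriction of $T$ to the cube therefore transports $\mu$ to $\nu$. As the gradient of a convex function, it is the Brenier map. The risk on the cube is at most $2^d$ times the risk on the torus, and Corollary 3.4 applies. ∎

### A.3 Proofs of Section 3.4

**Proof of Theorem 3.6, part 1.** We use the bump construction of [14]. Fix a nonzero smooth function $g$ with compact support in $(0,1)^d$, and let $h=1/\lceil n^{1/(2s+d)}\rceil$. For an array $(\tau_j)_{j\in\mathbb Z^d}$ of zeros and ones with period $1/h$ in each coordinate, set
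$$\varphi_\tau(x)=\tfrac12|x|^2+\theta h^{\alpha+1}\sum_j\tau_j\,g(x/h-j).$$
For a small constant $\theta>0$, both $\nabla\varphi_\tau$ and its inverse are regular. Let $\nu=\mathrm{Leb}$, and let $\mu_\tau$ have density $\det\nabla^2\varphi_\tau=1+O(\theta h^s)$. Then $(\mu_\tau,\nu)\in\mathcal P(\alpha,\lambda)$, with optimal map $\nabla\varphi_\tau$.

Changing one of the $h^{-d}$ bits changes the map on one cell of the torus, by at least $c\theta^2h^{2\alpha+d}$ in squared $L^2$ norm. The Kullback–Leibler divergence between the corresponding samples is at most $Cn\theta^2h^{2s+d}\le C\theta^2$. Assouad's lemma gives the lower bound $c\theta^2h^{2\alpha}$. ∎

**Proof of part 2.** The density of $\nu$ is bounded. For a small constant $c$, any $k$ balls of radius $ck^{-1/d}$ therefore have total $\nu$-mass at most $1/2$. Since $\hat T$ takes its values among the lifts of the $y_j$,
$$\|\hat T-T\|^2_{L^2(\mu)}\ge\int\min_j\mathrm{dist}^2(y,y_j)\,d\nu(y)\ge ck^{-2/d}.\tag{A.12}$$
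Now apply Lemma 3.1. ∎

**Proof of part 3.** Let $p$ be a smooth positive density, and put $h=k^{-1/d}$ and $I=\int p^{1-2/d}$. Let $F(t)$ be the expected optimal cost per point when both samples of the batch have density $1-t+tp$. The nearest neighbour bound in (A.12) gives $F(0)\ge c_dh^2$, where $c_d$ depends only on $d$.

We next show that
$$F(1)\le C_d\,I\,h^2+o(h^2),\tag{A.13}$$
with $C_d$ independent of $p$. Bounds of this form are known [2], and we include a proof for completeness.

Let $\rho(x)=h\,p(x)^{-1/d}$. Replace each atom $x_i$ of the empirical measure by the periodized density $\eta_{\rho(x_i)}(\cdot-x_i)$, and call the resulting density $\tilde p$. The expected squared $W_2$ cost of this step is at most $\int\rho^2p=Ih^2$. The mean $\bar p=\mathbb E\tilde p$ converges uniformly to $p$ as $k\to\infty$.

By [19, Theorem 1], $W_2^2(\tilde p,\bar p)\le4\int|J|^2/\bar p$ whenever $\mathrm{div}J=\tilde p-\bar p$. We take
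$$J=\frac1k\sum_i(J_{x_i}-\mathbb EJ_{x_i}),\qquad J_x=\nabla\Delta^{-1}\big(\eta_{\rho(x)}(\cdot-x)-1\big).$$
The gradient bound for the Green function of $\mathbb T^d$ gives $|J_x(y)|\le C_d(\rho(x)+\mathrm{dist}(x,y))^{1-d}$. For large $k$ we have $\bar p\ge p(x)/2$ on a ball of fixed radius around $x$. Since $d\ge3$,
$$\int|J_x|^2/\bar p\le C_d\,\rho(x)^{2-d}/p(x)+C_p,$$
where $C_p$ does not depend on $k$. Independence yields
$$\mathbb EW_2^2(\tilde p,\bar p)\le\frac4k\Big(C_d\int\rho^{2-d}+C_p\Big)=4C_d\,Ih^2+o(h^2).$$
The triangle inequality through $\bar p$, applied to both samples, proves (A.13).

Because $0<1-2/d<1$, we can make $I$ arbitrarily small by concentrating $p$. Fix $p$ so that $F(0)-F(1)\ge c_dh^2/2$ for all large $k$.

Let $u_t=|\cdot|^2/2-\varphi_k$ for the pair with parameter $t$. By (2.1), $u_t(x)$ is the expected total cost given $x_k=x$. Here $T=\mathrm{id}$, so $\nabla u_t=T-T_k$. Differentiating the product density of the $2k$ observations and using their symmetry, we obtain
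$$F'(t)=2\int u_t\,(p-1).$$
By the Poincaré inequality, $|F'(t)|\le C\|T_k-T\|_{L^2(\mu)}$. The mean value theorem gives a $t$ for which $\|T_k-T\|_{L^2(\mu)}\ge ch^2$.

The risk is at least the squared bias. Together with part 2, this gives
$$\mathcal E(\bar T_M)\ge c\max\big\{k^{-4/d},\,k^{-2/d}/M\big\}\ge c\,(kM)^{-4/(d+2)}.$$
The last step takes the geometric mean with weights $\frac{d-2}{d+2}$ and $\frac4{d+2}$. ∎
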